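# Semiglobal Image-Based Visual Servo Control with a Constant Gain Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest Image-based Visual Servo (IBVS) controller multiplies the image error by a constant matrix. Its known guarantees are local, and so it has been stitched to Dynamic Movement Primitives (DMP) using a small handover region and a dwell time. This paper shows that a different constant matrix can make it semiglobal. For a square marker and a centered goal view in which a diagonal subtends less than 90°, an explicit $6\times8$ gain with four scalar parameters is given. It converges from any prescribed compact set of front-side poses from which the marker subtends less than 90°, outside a fixed null set. The same is proven for every tetrahedron and almost every planar four-point target when the centered goal is distant enough. For a scene that lies in no analytic surface, and for any goal, finitely many features and a constant gain serve any compact set of poses with positive depths and rotation error below 180°. For such scenes a constant gain also admits arbitrary switching with a DMP that has the correct goal. With a retargeted DMP, the semiglobal gains reach a displaced object under any occlusion pattern that leaves infinite viewing time. The gains depend on the compact set, and image boundaries are not enforced along the trajectories.

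## I. Introduction

In insertion and grasping tasks, a robot with a wrist camera must reach a precise pose relative to a part that may have moved since the task was taught. A DMP [2] can bring the part into view, and IBVS can then remove the remaining error. In [1], the two are combined in a switched system. The analysis there hands control to IBVS only inside a sufficiently small ball around the goal, and imposes an average dwell time. The experiments there hand over almost as soon as the marker is visible. It is therefore natural to ask whether visibility alone can justify the handover.

The classical controller uses a pseudo-inverse of an interaction matrix, often frozen at the goal, and is locally stable [3], [4]. Local minima and undesirable motions are exhibited in [5], and the equilibria of several classical laws are computed for particular targets in [6]. Larger regions of attraction have been obtained by leaving the class of linear image feedback. A partial pose is reconstructed in [7], navigation functions are used in [8], and IBVS is switched with pose feedback in [9]. Recent work adds a pose term to the image cost and studies the resulting minima and certified regions of attraction [10], [11]. Global convergence from bearings is proven in [12] when the orientation is known. The closest idea is that of [13], where a constant gain is learned from sampled displacements and a larger convergence domain is observed experimentally.

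In contrast, this paper proves convergence in all six degrees of freedom, on arbitrarily large compact subsets of explicit domains, for feedback that is linear and time-invariant in the image coordinates. No earlier result of this kind appears to be known. The technical contributions are as follows.

- An explicit gain for four features is developed. For centered goals that satisfy the geometric conditions of Theorem 1, its regions of attraction exhaust almost all admissible poses from which the target subtends less than 90°.
- For scenes that lie in no analytic surface, the restrictions on the goal and on the subtended angle are removed at the price of more features (Theorem 2).
- For these scenes, a constant gain is shown to share a Lyapunov function with the DMP of [1] on any compact set of admissible poses without half-turns. No dwell time is then needed (Theorem 3).
- The gains of Theorems 1 and 2, with a retargeted DMP and a slow handover, are shown to converge to a displaced goal exponentially in the accumulated viewing time (Theorem 4).

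Several ingredients are borrowed. Assigning separate image quantities to separate camera axes is the idea of partitioned servoing [14], [15]. Regulating a subtended angle by moving along its bisector comes from visual homing [16]. Lemma 1 is a form of Tikhonov's theorem [17, Ch. 11], and Lemma 2 uses the classical duality proof of Runge-type approximation theorems.

Section II formulates the problem, and Section III gives the reduction lemma. Sections IV and V construct the gains. Section VI analyzes the switched system, and Section VII writes out the square marker.

*Notations:* The Euclidean norm is $\|\cdot\|$, and a star marks a value at the goal. The symbols $\underline c$ and $\bar c$ denote positive constants that may change from line to line.

## II. Problem Formulation

Let $q_j\in\mathbb R^3$ be static feature points, expressed in the goal camera frame. A camera pose is a pair $g=(R,d)\in SE(3)$, and the goal is $g^*=(I,0)$. The camera coordinates and the normalized image of a feature are

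$$P_j=Rq_j+d=(X_j,Y_j,Z_j),\qquad s_j=(x_j,y_j)=(X_j,Y_j)/Z_j .$$

If $\xi=(v,\omega)$ is the camera velocity in the camera frame, then

$$\dot P_j=-v-\omega\times P_j. \tag{1}$$

Let $e\in\mathbb R^{2m}$ stack the errors $s_j-s_j^*$ of $m$ features. The controllers considered are

$$\xi=Ke,\qquad K\in\mathbb R^{6\times2m}\ \text{constant}. \tag{2}$$

A pose is *admissible* if the whole target has positive depth and, for a planar target, the camera is strictly on the front side of its plane. The open set of admissible poses is denoted by $\mathcal N$, and $g^*\in\mathcal N$. A pose is a *half-turn* if $R$ has rotation angle $\pi$.

**Definition 1.** A vector field that vanishes at $g^*$ *captures* a set $\mathcal K$ if its linearization at $g^*$ is Hurwitz and every trajectory from $\mathcal K$ remains admissible and converges to $g^*$. A gain captures $\mathcal K$ if the closed loop (1), (2) does.

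*Remark 1.* Some poses must be excluded. A region of attraction is contractible [18], whereas a full turn about the optical axis is a noncontractible loop in $SE(3)$. Every such loop therefore contains a pose that is not captured.

**Problem Description and Solution Approach:** Given a large compact set of poses, the problem is to find a constant gain that captures it. The gain is built from nested loops. Each loop drives one or two linear functions of the image to zero and is much faster than the next.

## III. Nested Servo Loops

Let $\phi=(\phi_1,\dots,\phi_n)$ be smooth functions and $B=(B_1,\dots,B_n)$ smooth vector fields on a manifold of admissible poses, and put $F=\sum_i\phi_iB_i$. Let $\mathcal M\ni g^*$ be a relatively open subset of $\phi^{-1}(0)$ on which $H=d\phi\,B$ is Hurwitz. Then $\mathcal M$ is a submanifold transverse to the $B_i$.

Let $\mathcal U$ be the set of points $g$ whose $F$-trajectory converges to a point $\varpi(g)\in\mathcal M$. For a smooth field $G$, let $\bar G$ be its projection onto the tangent spaces of $\mathcal M$ along the $B_i$.

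**Lemma 1.** *The set $\mathcal U$ is open and $\varpi$ is continuous. Let $\mathcal K\subset\mathcal U$ be compact and $G(g^*)=0$. If $\bar G$ captures $\varpi(\mathcal K)$ within $\mathcal M$, then $kF+G$ captures $\mathcal K$ for all sufficiently large $k$.*

*Proof.* Near a compact part of $\mathcal M$, choose a smooth retraction $\Pi$ onto $\mathcal M$ with $d\Pi\,B=0$ on $\mathcal M$. Let $P(g)$ solve $H^TP+PH=-I$, and put $W=(\phi^TP\phi)^{1/2}$. Along $kF+G$ one has $\dot\phi=kH\phi+d\phi\,G$. Hence, in a thin tube that does not depend on $k\ge1$,

$$\dot W\le-\underline c\,kW+\bar c\|G\|,\qquad \|\dot\Pi-\bar G(\Pi)\|\le\bar c\,(W+kW^2), \tag{3}$$

where upper Dini derivatives are used at $W=0$.

First take $G=0$ and $k=1$. By (3), a trajectory that starts close to a point of $\mathcal M$ converges to $\mathcal M$ and travels a distance $O(W(0))$. Together with continuous dependence on finite intervals, this shows that $\mathcal U$ is open, that $\varpi$ is continuous, and that the convergence is uniform on $\mathcal K$.

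Next, use a chart of $\mathcal M$ centered at $g^*$ and a quadratic Lyapunov norm $\|\cdot\|_0$ for the linearization of $\bar G$. Near the goal, $\|G\|\le\bar c(\|\Pi\|_0+W)$. Thus $V=\|\Pi\|_0+\nu W$ satisfies

$$\dot V\le-(\underline c-\nu\bar c)\|\Pi\|_0+\bar c(1+\nu)W-k(\nu\underline c-\bar cW)W .$$

Fix a small $\nu>0$. There is then $\delta>0$, independent of $k$, such that $\dot V\le-\underline cV$ on $\{V<\delta\}$ for all large $k$. The goal is therefore exponentially stable, and this set lies in its region of attraction.

The $\bar G$-trajectories from $\varpi(\mathcal K)$ remain in a compact part of $\mathcal M$, and at some common time $T$ they lie in $\{V<\delta/2\}$. Given $\epsilon>0$, choose $T_0$ so that the time-$T_0$ flow of $F$ is within $\epsilon$ of $\varpi$ on $\mathcal K$. For large $k$, the flow of $kF+G$ at time $T_0/k$ is within $2\epsilon$ of $\varpi$.

Restart the clock at that time. While the trajectory is in the tube, (3) gives $W\le\bar c(\epsilon e^{-\underline ckt}+1/k)$, and so

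$$\int_0^T(W+kW^2)\,dt\le\bar c\,(\epsilon^2+1/k).$$

By Gronwall's inequality, for small $\epsilon$ and large $k$ the trajectory stays in the tube, follows the $\bar G$-trajectory, and lies in $\{V<\delta\}$ at time $T$. ∎

*Remark 2.* The projection $G\mapsto\bar G$ is pointwise linear, so Lemma 1 can be applied again on $\mathcal M$. It suffices to follow the loops one at a time, each with unit gain on the limit manifold of the previous one. The gains are then chosen from the slowest loop to the fastest.

## IV. Image-Based Visual Servo Control with Four Features

### A. Control Law

Consider four points, no three of them collinear, labeled so that $q_1q_2$ is a longest segment. The unit of length is half of this segment. For $j=3,4$, let $b_j$ be the coordinate of $q_j$ along the segment, measured from its midpoint toward $q_2$, and let $h_j>0$ be the distance of $q_j$ from its line. Since the segment is longest, $|b_j|<1$.

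**Assumption 1.** The goal view is centered, in the sense that $s_2^*=-s_1^*=(a,0)$ with $a>0$. Moreover, $|b_j|+ah_j<1$ for $j=3,4$.

*Remark 3.* The direction of $s_2^*$ is only a choice of image axes. An off-center goal can be centered by a fixed virtual rotation of the camera, although the law is then linear in the rotated image and not in the raw one. For a square, the inequality says that the diagonal $q_1q_2$ subtends less than 90°. For any target, it holds at distant goals.

The first three loops are

$$(\omega_y,-\omega_x)=k_1(s_1+s_2),\qquad \omega_z=k_2(y_2-y_1),\qquad v_z=k_3(2a-x_2+x_1). \tag{4}$$

The last two use the vector

$$E=(E_x,E_y)=y_4^*(s_3-s_3^*)-y_3^*(s_4-s_4^*)$$

in one of the two assignments

$$(v_y,v_x)=(\pm k_4E_y,\ \pm E_x)\qquad\text{or}\qquad(v_x,v_y)=(\pm k_4E_y,\ \pm E_x). \tag{5}$$

Equations (4) and (5) have the form (2). Let $\mathcal V$ be the set of admissible poses from which any two of the features are less than 90° apart.

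### B. Stability Analysis

**Theorem 1.** *Suppose that Assumption 1 and one of the following conditions hold.*

*I. The target is a square.*

*II. The target is planar and parallel to the image plane at the goal.*

*III. The target is nonplanar, or planar with $b_3\ne b_4$, and the goal depth of the midpoint of $q_1q_2$ exceeds a constant that depends only on the target.*

*Then there are an assignment and signs in (5), and an open set $\mathcal V_0\subset\mathcal V$ with $\mathcal V\setminus\mathcal V_0$ of measure zero, with the following property. Every compact $\mathcal K\subset\mathcal V_0$ is captured by (4), (5) if $k_4,k_3,k_2,k_1$ are chosen large enough, in that order.*

*Proof.* The loops are followed as in Remark 2.

**Step 1: pan and tilt.** Put $\phi=s_1+s_2$. Under the first loop the camera position is fixed, and (1) gives

$$\dot\phi=-(2I+s_1s_1^T+s_2s_2^T)\phi,\qquad \tfrac{d}{dt}\ln(Z_1Z_2)=\|\phi\|^2 .$$

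The depths are bounded above, so $Z_1$ and $Z_2$ stay away from zero. Also $\phi$ decays exponentially, so the orientation converges.

Let $n$ be the optical axis and $n_j$ the unit rays to the features, in a fixed frame. Then

$$\dot n=-2n+\frac{n_1}{n\cdot n_1}+\frac{n_2}{n\cdot n_2},$$

so $n$ stays in the closed convex cone generated by $n(0),n_1,n_2$. For an initial pose in $\mathcal V$, the rays $n_3$ and $n_4$ have positive inner products with all three generators. Hence the trajectory and its limit are admissible. The limit lies in $\mathcal M_1=\{s_1+s_2=0\}$.

**Step 2: roll.** Roll preserves $\mathcal M_1$ and all depths. The second loop gives $\dot y_2=-2x_2y_2$ with $\|s_2\|$ constant. Unless $s_2$ lies on the nonpositive $x$-axis, the pose converges to a point of

$$\mathcal M_2=\{s_2=-s_1=(\alpha,0),\ \alpha>0\},$$

where the Hurwitz condition holds.

**Step 3: coordinates on $\mathcal M_2$.** A pose in $\mathcal M_2$ is determined by the camera position, which is off the line $q_1q_2$. Let $\rho_j$ be the distance from the camera to $q_j$. The position is described by the angle $\chi$ about this line and by

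$$\eta=\tfrac12(\rho_1+\rho_2)>1,\qquad \beta=\tfrac12(\rho_2-\rho_1)\in(-1,1).$$

Since $P_{1,2}=\rho_{1,2}(\mp\alpha,0,1)/\sqrt{1+\alpha^2}$ and $\|P_2-P_1\|=2$,

$$\alpha^2=\frac{1-\beta^2}{\eta^2-1}. \tag{6}$$

Put $w=\beta/\eta$, and let $Z$ be the depth of the midpoint of the segment. In camera coordinates, the midpoint is $Z(\alpha w,0,1)$ and the unit vector along the segment is $Z(\alpha,0,w)$. In particular,

$$Z^{-2}=\alpha^2+w^2. \tag{7}$$

The vectors $Z(-w,0,\alpha)$ and $(0,1,0)$ complete an orthonormal frame. Measured from the midpoint, the components of the $j$th point along them are the real and imaginary parts of $\zeta_je^{i\chi}$, where $\zeta_j\in\mathbb C$ is a constant with $|\zeta_j|=h_j$. For $j=3,4$ it follows that

$$N_j:=\frac{Z_j}{Z}=1+b_jw+\alpha\operatorname{Re}(\zeta_je^{i\chi}), \tag{8}$$

$$x_j=\frac{\alpha(w+b_j)-w\operatorname{Re}(\zeta_je^{i\chi})}{N_j},\qquad y_j=\frac{\operatorname{Im}(\zeta_je^{i\chi})}{ZN_j}. \tag{9}$$

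The first two loops do not move the camera position. The translations projected onto $\mathcal M_2$ therefore act by

$$\dot\eta=-\frac{v_z}{\sqrt{1+\alpha^2}},\qquad \dot\beta=-\frac{\alpha v_x}{\sqrt{1+\alpha^2}},\qquad \dot\chi=\frac{v_y}{\rho_0}, \tag{10}$$

where $\rho_0>0$ is the distance from the camera to the line. Each camera axis moves exactly one coordinate.

**Step 4: approach.** The third loop is $v_z=2(a-\alpha)$. It fixes $\beta$ and $\chi$. By (6), $\alpha$ decreases from $\infty$ to $0$ as a function of $\eta$, with nonzero derivative. Hence $\alpha\to a$ monotonically, and the Hurwitz condition holds.

The depths remain positive on the way. This is clear for $Z_1$ and $Z_2$. If $\operatorname{Re}(\zeta_je^{i\chi})\ge0$, then $N_j\ge1-|b_j|>0$. Otherwise $N_j$ is concave in $1/\eta$, because $w$ is linear and $\alpha$ is convex in $1/\eta$. It is positive at the start, and positive at $\alpha=a$ by Assumption 1, so it is positive in between.

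On $\mathcal M_3=\{\alpha=a\}$ one has $a^2\eta^2+\beta^2=1+a^2$. Thus $\beta\mapsto w$ is a diffeomorphism of $(-1,1)$, and $(w,\chi)$ are coordinates on $\mathcal M_3$. All their values give positive depths. By (10), $v_x$ moves only $w$ and $v_y$ moves only $\chi$, each at a nonvanishing rate.

**Step 5: planar targets.** Choose the origin of $\chi$ so that $\zeta_3,\zeta_4$ are real and the front side is $0<\chi<\pi$. With $c=\cos\chi$, the manifold $\mathcal M_3$ is the open square $(w,c)\in(-1,1)^2$, and $N_j=1+b_jw+a\zeta_jc$ is affine on it. By (9), $E_y$ is a nonvanishing multiple of the affine function

$$\ell=N_3^*N_4-N_4^*N_3 .$$

This function vanishes at the goal. It is not identically zero, since otherwise $N_3=N_4$ and $q_3=q_4$. Its zero set is thus a line through the goal. This line meets two opposite sides of the closed square:

- Under I, $b_j=0$ and $\zeta_3=-\zeta_4=\pm1$, so the line is $c=c^*$.
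- Under II, $w^*=c^*=0$, so the line passes through the center.
- Under III, $a$ and $w^*$ are small by (7). The coefficient of $w$ in $\ell$ is close to $b_4-b_3\ne0$ and that of $c$ is $O(a)$, so the line is close to $w=0$.

Let $\Gamma$ be the part of the line in the open square. If the line meets the sides $w=\pm1$, use the first assignment in (5). Otherwise it meets the sides $c=\pm1$, and the second assignment is used. In both cases the fourth loop moves along parallel segments, each of which crosses $\Gamma$ once and transversally. With the appropriate sign, every trajectory converges to $\Gamma$ and the Hurwitz condition holds. The remaining translation moves the pose along $\Gamma$ at a nonvanishing rate.

It remains to show that $E_x$ has exactly one zero on $\Gamma$, and that it is simple. On $\Gamma$ one has $N_j=\kappa N_j^*$ for $j=3,4$, where $\kappa>0$ is affine. Put

$$\mu=\frac1{\zeta_3}-\frac1{\zeta_4},\qquad \nu=\frac{b_3}{\zeta_3}-\frac{b_4}{\zeta_4}.$$

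The equality $\mu=\pm\nu$ would make $q_3,q_4$ collinear with $q_2$ or $q_1$, so $\mu^2\ne\nu^2$. By (9), $\kappa E_x$ is a nonzero constant times the affine function

$$\mu(w-w^*)-(\mu w^*+\nu)(\kappa-1). \tag{11}$$

Also, the identity $N_3/\zeta_3-N_4/\zeta_4=\mu+\nu w$ gives

$$\nu(w-w^*)-(\mu+\nu w^*)(\kappa-1)=0\quad\text{on }\Gamma. \tag{12}$$

As linear forms in $(w-w^*,\kappa-1)$, (11) and (12) have determinant $\nu^2-\mu^2\ne0$. Thus $E_x=0$ forces $w=w^*$ and $\kappa=1$, and then $c=c^*$. Being the only zero of an affine function, this zero is simple. With the appropriate sign, the fifth loop captures all of $\Gamma$.

**Step 6: nonplanar targets.** Now $\mathcal M_3=(-1,1)\times S^1$, and $\zeta_3,\zeta_4$ are linearly independent over $\mathbb R$. In particular $(y_4^*,-y_3^*)\ne0$. Let $(\lambda_3,\lambda_4)$ be this vector normalized, and define

$$J=\sum_{j=3,4}\frac{\lambda_j\zeta_je^{i\chi}}{N_j},\qquad \psi=-w\operatorname{Re}J+a\sum_{j=3,4}\frac{\lambda_j(w+b_j)}{N_j}.$$

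By (9), $E_y$ is a positive multiple of $\operatorname{Im}J$, and $E_x$ is a positive multiple of $\psi-\psi^*$.

As $a\to0$, the function $J$ converges in $C^1([-1,1]\times S^1)$, uniformly in the unit vector $\lambda$, to $e^{i\chi}J_0(w)$, where

$$J_0(w)=\sum_{j=3,4}\frac{\lambda_j\zeta_j}{1+b_jw}.$$

By linear independence, $|J_0|$ has a positive lower bound that depends only on the target. For small $a$, the function $\operatorname{Im}J$ therefore has exactly two zeros on each circle $w=\text{const}$, and they are simple. They form two disjoint smooth graphs over $w$. Let $\Gamma$ be the graph through the goal and $\Gamma'$ the other one. With the first assignment in (5) and the appropriate sign, the fourth loop satisfies the Hurwitz condition on $\Gamma$ and takes every point outside $\Gamma'$ to $\Gamma$.

Along $\Gamma$, the function $\psi$ is $C^1$-close to $\pm w|J_0(w)|$, whose only zero is the simple zero $w=0$. By (7), both $a$ and $w^*$ are small at a distant goal, so $\psi^*$ is small. Thus $\psi-\psi^*$ has exactly one zero on $\Gamma$, and it is simple. With the appropriate sign, the fifth loop captures all of $\Gamma$. All the smallness requirements depend only on the target.

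**Step 7: the exceptional set.** Let $\mathcal V_0$ consist of the poses in $\mathcal V$ whose successive limits avoid the exceptions in Steps 2 and 6. It is open because the limit maps are continuous.

Camera positions on the line $q_1q_2$ form a null set. For any other position, the first loop commutes with roll, so exactly one pose on each roll circle fails in Step 2. The poses that fail in Step 6 have their positions on a surface, because $\beta$ and $\chi$ are unchanged by the first three loops. Hence $\mathcal V\setminus\mathcal V_0$ has measure zero. Four applications of Lemma 1 complete the proof. ∎

## V. Image-Based Visual Servo Control for Arbitrary Goals

In this section the target is a compact set $S\subset\mathbb R^3$, and the features $q_1,q_2,\dots$ form a dense sequence in $S$. A controller uses only the first $m$ of them. The goal is any pose from which $S$ has positive depth.

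**Assumption 2.** A real-analytic function on a convex open neighborhood of $S$ that vanishes on $S$ is identically zero.

*Remark 4.* This is the meaning of a scene that lies in no analytic surface. It holds, for example, if $S$ has positive volume. It fails for planar targets.

### A. Pose Functions That Are Nearly Linear in the Image

Let $\mathcal L$ be the vector space of smooth functions on $\mathcal N$ that can be approximated on each compact subset, together with their first derivatives, by finite linear combinations of the $x_j$ and $y_j$.

**Lemma 2.** *Under Assumption 2, $\mathcal L$ contains $R_{il}$, $d_i$ and $d_3R_{il}+d_iR_{3l}$ for $i=1,2$ and $l=1,2,3$.*

*Proof.* Let $A_i=(R_i,d_i)\in\mathbb R^4$ be the rows of $[R\ d]$. For a function $\Psi$ of $A=(u,\delta)\in\mathbb R^3\times\mathbb R$, define the pose function

$$D_i\Psi=A_i\cdot\nabla\Psi(A_3).$$

The $i$th image coordinate of a point $q$ is $D_i\ln(u\cdot q+\delta)$.

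Fix a compact $\mathcal K\subset\mathcal N$. Let $\Theta$ be a linear functional, continuous for the $C^1$ norm on $\mathcal K$, that annihilates all $x_j$ and $y_j$. The function

$$q\mapsto\Theta\big(D_i\ln(u\cdot q+\delta)\big)$$

is analytic on the convex open set of points that have positive depth from every pose in $\mathcal K$. It vanishes on $S$ by density, so it vanishes identically.

Expand it about $q_1$, using

$$\ln\big(u\cdot(q_1+q)+\delta\big)=\ln(u\cdot q_1+\delta)+\ln(1+\hat u\cdot q),\qquad \hat u=\frac{u}{u\cdot q_1+\delta}.$$

The Taylor coefficients of the last term are nonzero multiples of all the nonconstant monomials in $\hat u$. Hence $\Theta(D_i\Psi)=0$ for every polynomial $\Psi$ in $\hat u$. By polynomial approximation in $C^2$ on compact sets, this extends to every smooth function of $\hat u\ne0$. The Hahn–Banach theorem then gives $D_i\Psi\in\mathcal L$ for all such $\Psi$.

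The functions

$$u_l/\|u\|,\qquad \delta/\|u\|,\qquad \delta u_l/\|u\|^2$$

are homogeneous of degree zero in $A$, so they are smooth functions of $\hat u\neq 0$. Since $\|R_3\|=1$ and $R_i\perp R_3$, applying $D_i$ to them gives the three stated functions. ∎

### B. Stability Analysis

**Theorem 2.** *Under Assumption 2, for every compact $\mathcal K\subset\mathcal N$ that contains no half-turn, there are $m$ and a constant gain $K\in\mathbb R^{6\times2m}$ that captures $\mathcal K$.*

*Proof.* Consider first the auxiliary law

$$(v_x,v_y)=k_1(d_1,d_2),\qquad \omega_z=k_2(R_{21}-R_{12}),\qquad v_z=k_3\phi,\qquad(\omega_y,-\omega_x)=(R_{13},R_{23}), \tag{13}$$

where

$$\phi=\sum_{i=1,2}(d_3R_{ii}+d_iR_{3i})-\Lambda(2-R_{11}-R_{22}).$$

The constant $\Lambda>0$ is chosen so that

$$u\cdot q+\Lambda\frac{1-u_3}{1+u_3}>0\qquad\text{for all }q\in S,\ \|u\|=1,\ u_3>-1. \tag{14}$$

This is possible because $u\cdot q>0$ on $S$ when $u$ is near $(0,0,1)$, while the fraction is bounded away from zero elsewhere.

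The first loop preserves all depths and drives $d_1,d_2$ to zero exponentially.

For the second loop, put $\zeta=R_{11}+R_{22}+i(R_{21}-R_{12})$. Every rotation satisfies $|\zeta|=1+R_{33}$, so $\zeta$ is real and nonpositive exactly when $\operatorname{tr}R=-1$, that is, at half-turns. Roll preserves the depths and the condition $d_1=d_2=0$, and it gives $\dot\zeta=-i\omega_z\zeta$. The second loop therefore takes every other pose to the manifold $\zeta>0$, where the Hurwitz condition holds.

On that manifold, $\phi=d_3(1+R_{33})-\Lambda(1-R_{33})$. The third loop drives $d_3$ monotonically and exponentially to $\Lambda(1-R_{33})/(1+R_{33})$. The limit is admissible by (14). The path is admissible because depths are affine in $d_3$.

The final manifold is parametrized by the unit vector $R_3\ne(0,0,-1)$, which the first three loops do not move. The last loop gives

$$\dot R_3=\omega_yR_1-\omega_xR_2=(0,0,1)-R_{33}R_3 .$$

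This is the gradient flow of the height on the sphere, and it captures the whole manifold. By Lemma 1, the law (13) captures $\mathcal K$ for suitable $k_1,k_2,k_3$.

The trajectories from $\mathcal K$, together with the goal, have a compact neighborhood in $\mathcal N$. By Lemma 2, each component of (13) is an element of $\mathcal L$ plus a constant, and it vanishes at the goal. Approximating these elements and subtracting their goal values gives laws $Ke$ that are arbitrarily $C^1$-close to (13) on that neighborhood.

For a sufficiently close approximation, a quadratic Lyapunov function of (13) still decreases exponentially on a fixed sublevel set around the goal. By continuous dependence, all trajectories from $\mathcal K$ remain admissible and enter this set. ∎

## VI. Stability Analysis of the Switched System

The state of [1] is used. Let $p=-R^Td$ be the camera position, $r$ the angle-axis vector of $R^T$, and $e_p=(p,r)$. With $\mathbf Q=\operatorname{diag}(R^T,R^T)$, the velocity in the goal frame is $\xi_{c^*}=\mathbf Q\xi$. The critically damped DMP of [1] can be written as

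$$\dot\xi_{c^*}=-D^2e_p-2D\xi_{c^*}+f(t), \tag{15}$$

where $D=\operatorname{diag}(\gamma_vI_3,\gamma_\omega I_3)$ with $\gamma_v,\gamma_\omega>0$. The IBVS law is applied at the acceleration level as

$$\dot\xi_{c^*}=-D\xi_{c^*}+\lambda D\mathbf QKe,\qquad\lambda>0. \tag{16}$$

In the camera frame this acceleration is $D(\lambda Ke-\xi)$. It requires neither the pose nor a derivative of the image. Throughout the section, $z=D^{-1}\xi_{c^*}=(z_v,z_\omega)$.

### A. Arbitrary Switching with a Common Goal

**Assumption 3.** The DMP has the true goal, and $\|f(t)\|$ decays exponentially. In particular, the canonical system is not restarted at switches.

**Theorem 3.** *Suppose that Assumptions 2 and 3 hold, and let $\mathcal K\subset\mathcal N$ be compact and contain no half-turn. There are $m$, a constant gain $K$ and $\lambda>0$ with the following property. Let the system switch arbitrarily between (15) and (16), with (16) used only at poses in $\mathcal K$. Then $(e_p,\xi_{c^*})$ converges exponentially to zero along every solution that meets half-turns only finitely often in each bounded time interval.*

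*Proof.* Consider the auxiliary twist $F=(v,\omega)$ given by

$$v=(d_1,\ d_2,\ d_3R_{11}+d_1R_{31}),\qquad \omega=k(-R_{23},\ R_{13},\ R_{21}-R_{12}).$$

Since $v=d+O(\|d\|\|r\|)$ and $\mathcal K$ is bounded,

$$p\cdot R^Tv=-d\cdot v\le-\tfrac12\|p\|^2+\bar c\|r\|^2\quad\text{on }\mathcal K .$$

Write $r=\theta n$ with $\|n\|=1$. Rodrigues' formula gives

$$r\cdot R^T\omega=r\cdot\omega=-k\theta\sin\theta\,(1+n_3^2).$$

On $\mathcal K$ the angle $\theta$ is bounded away from $\pi$. For large $k$ it follows that $e_p\cdot\mathbf QF\le-\frac12\|e_p\|^2$ there.

By Lemma 2, there is a law $Ke$ that is arbitrarily $C^1$-close to $F$ on $\mathcal K$ and on a ball around the goal. Both vanish at the goal, so their difference can be made at most $\frac14\|e_p\|$ on $\mathcal K$. Hence

$$e_p\cdot\mathbf QKe\le-\tfrac14\|e_p\|^2,\qquad\|Ke\|\le\bar c\|e_p\|\quad\text{on }\mathcal K. \tag{17}$$

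Consider the positive definite function

$$V=\|e_p\|^2+2e_p\cdot z+2\|z\|^2 .$$

Away from half-turns, the angle-axis vector satisfies $r\cdot\dot r=r\cdot\omega_{c^*}$ and $\dot r\cdot\omega_{c^*}\le\|\omega_{c^*}\|^2$ [19], [1, Property 1]. Therefore

$$\dot V\le2e_p^TDz+2z^TDz+(2e_p+4z)\cdot\dot z .$$

In the DMP mode, $\dot z=-De_p-2Dz+D^{-1}f$, and

$$\dot V\le-2e_p^TDe_p-6e_p^TDz-6z^TDz+\bar c\sqrt V\|f\|.$$

The quadratic form is negative definite, since $6^2<4\cdot2\cdot6$.

In the IBVS mode, $\dot z=-Dz+\lambda\mathbf QKe$, and (17) gives

$$\dot V\le-2z^TDz-\tfrac\lambda2\|e_p\|^2+\lambda\bar c\|e_p\|\|z\|,$$

which is negative definite for small $\lambda$. Thus $\dot V\le-\underline cV+\bar c\|f\|^2$ in both modes.

At a half-turn, $\|r\|$ attains its maximum $\pi$. The left limit of $r\cdot\omega_{c^*}$ is then nonnegative and its right limit is nonpositive, so $V$ cannot jump upward. The comparison lemma completes the proof. ∎

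*Remark 5.* The condition on half-turns concerns only the discontinuity of $r$ in (15). Compared with [1, Theorem 3], the handover set need not be small, there is no dwell time, and the error tends to zero. The price is Assumption 2 and a different gain.

### B. A Displaced Object

If the object has moved, the taught DMP goal is wrong. In this subsection the goal frame is that of the displaced object, and it is unknown to the robot. Define the *stopping pose* $\tilde g$ as the pose with position $p+z_v$ and orientation $\exp([z_\omega]_\times)R^T$. Its offset from the current pose depends only on the robot's own velocity.

When the features are lost, the DMP is given this pose as its goal and zero forcing. For $\|z_\omega\|<\pi$, its solution is the braking motion $\dot\xi_{c^*}=-D\xi_{c^*}$, along which $\tilde g$ is constant and the DMP pose error is $-z$. After the first handover, the switched system is therefore

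$$\xi_{c^*}=Dz,\qquad\dot z=-Dz+\lambda\sigma(t)\mathbf QKe, \tag{18}$$

where $\sigma=1$ when the features are available and $\sigma=0$ otherwise.

**Theorem 4.** *Let $K$ capture a compact set $\mathcal K$, as in Theorem 1 or 2. There are $\lambda,\epsilon>0$ such that, for every measurable $\sigma$ with values in $\{0,1\}$, every solution of (18) with $g(0)\in\mathcal K$ and $\|z(0)\|\le\epsilon$ remains admissible and satisfies*

$$\operatorname{dist}(g(t),g^*)+\|\xi(t)\|\le\bar c\,\exp\Big(-\underline c\int_0^t\sigma\,dt'\Big),$$

*with constants independent of $\sigma$.*

*Proof.* Let $F$ be the closed-loop field of (2). An asymptotically stable equilibrium of a smooth field has a smooth positive definite Lyapunov function that is proper on its region of attraction and has negative derivative away from the equilibrium [20]. Let $U_1$ be such a function, and let $\Sigma$ be a sublevel set of it whose level exceeds $\max_{\mathcal K}U_1$.

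Let $U_0\ge0$ be smooth and equal, near the goal, to a quadratic Lyapunov function of the linearization. For large $\Lambda$, the function $U=U_0+\Lambda U_1$ satisfies $\max_{\mathcal K}U<\min_{\partial\Sigma}U$. Writing $\delta$ for the distance to the goal, it also satisfies

$$\underline c\,\delta^2\le U\le\bar c\,\delta^2,\qquad\|dU\|\le\bar c\,\delta,\qquad dU\cdot F\le-\underline c\,\delta^2\quad\text{on }\Sigma .$$

The pose $\tilde g$ is a smooth function of $(g,z)$, it is constant when $\sigma=0$, and it equals $g$ when $z=0$. For $\tilde g\in\Sigma$ and $z$ in a small ball, $g$ lies in a compact subset of $\mathcal N$, and

$$\dot{\tilde g}=\lambda\sigma\big(F(\tilde g)+O(\|z\|)\big),\qquad\|Ke\|\le\bar c\,(\delta(\tilde g)+\|z\|).$$

For small $\lambda$, (18) keeps $z$ in this ball as long as $\tilde g\in\Sigma$. Reducing $\lambda$ further if necessary, $V=U(\tilde g)+\|z\|^2$ satisfies

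$$\dot V\le\lambda\sigma\big(-\underline c\,\delta^2+\bar c\,\delta\|z\|+\bar c\|z\|^2\big)-2z^TDz\le-\underline c\,\sigma V,$$

where $\delta=\delta(\tilde g)$. For small $\epsilon$, $\tilde g(0)\in\Sigma$ and $V(0)<\min_{\partial\Sigma}U$. Hence $\tilde g$ never leaves $\Sigma$, and integration gives the bound. ∎

## VII. Example: The Square Marker

Consider a square marker seen frontally at the goal, with $s_{1,2}^*=(\mp a,0)$, $s_{3,4}^*=(0,\pm a)$ and $a<1$. Here $E=-a(s_3+s_4)$. On $\mathcal M_3$, equation (9) gives

$$x_3+x_4=\frac{2aw(1+c^2)}{1-a^2c^2},\qquad y_3+y_4=-\frac{2ac\sin\chi}{Z(1-a^2c^2)} .$$

Each signal has the sign of one tilt coordinate, or the opposite sign, on all of $\mathcal M_3$. In particular, the mirrored poses $(w,c)$ and $(-w,-c)$, whose images are nearly equal for a distant marker, receive opposite commands.

With the error ordered as $(x_1,y_1,\dots,x_4,y_4)$, and up to a positive overall factor, the gain of Theorem 1 is

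$$K=\begin{bmatrix}
0&0&0&0&1&0&1&0\\
0&0&0&0&0&-k_4&0&-k_4\\
k_3&0&-k_3&0&0&0&0&0\\
0&-k_1&0&-k_1&0&0&0&0\\
k_1&0&k_1&0&0&0&0&0\\
0&-k_2&0&k_2&0&0&0&0
\end{bmatrix}.$$

The camera in [1] has a $640\times420$ image, focal length $407.1$ pixels and principal point $(323.4,205.6)$. Every image point thus has $\|s\|^2<0.91$ and is less than 45° from the optical axis. Every front-side pose from which that camera sees the four corners therefore belongs to $\mathcal V$. The example is analytical, and no hardware experiment is reported.

## VIII. Conclusion

A constant gain acting on point coordinates is shown to give semiglobal pose regulation in two settings. Four features suffice for centered goals under the conditions of Theorem 1. Finitely many suffice for any goal when the scene lies in no analytic surface. The resulting controllers can be stitched to a DMP without a dwell time, through a common Lyapunov function for such scenes when the DMP goal is correct, or through retargeting when the object has moved.

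The trajectories keep positive depth but may leave a bounded image, and self-occlusion is not modeled. The size of the gains is not estimated, and large gains amplify pixel noise. In Theorems 2 and 3, the gain depends on the positions of the features, and their number depends on the compact set. Quantitative bounds, image boundaries, and four-feature gains for off-center goals are left open.
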